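# Limits of Smoothing by Subspace Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

A reduced order model often needs a $k$-dimensional subspace that depends on $p$ parameters. Fanaskov et al. proposed to learn a larger subspace, of dimension $r$, that contains it, and showed for $p=1$ that the larger subspace can have a smaller derivative. We determine how much smaller. We require the predicted subspace to be Lipschitz and to contain the target up to a small error $\varepsilon$ at every parameter, and we measure derivatives in the Frobenius norm. In the worst case over Lipschitz targets, parameter cubes and ambient dimensions, the best factor by which the maximal derivative can be multiplied has order $\min\{1,k/(\varepsilon\sqrt r)\}$ for $p=1$ and $\min\{1,\varepsilon^{-1}\sqrt{k/(1+\log(r/k))}\}$ for $p=2$. For $p\ge3$ this factor tends to $1$ as $\varepsilon\to0$, uniformly in $r$. The same threshold appears for the ground state of the harmonic oscillator, viewed as a function of its centre in $\mathbb R^p$. For $p\le2$ and any $\varepsilon>0$ the derivative can be made arbitrarily small. For $p\ge3$ no Lipschitz family of subspaces of fixed finite dimension that contains the ground state has a smaller maximal derivative.

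## 1 Introduction

Projection-based model reduction replaces a large problem by its restriction to a small subspace. When the problem depends on parameters, one can use a single subspace for all of them, as in global proper orthogonal decomposition (POD), or let the subspace vary, as in local POD. The first choice is constant but may need a large dimension. The second has a small dimension but may vary too quickly to be learned.

Fanaskov, Trifonov, Rudikov, Muravleva and Oseledets [1] proposed an intermediate choice called *subspace embedding*: predict a varying subspace that is larger than the target and contains it. The technique improves accuracy in their experiments and has been adopted for non-self-adjoint eigenproblems [2]. One justification in [1, Theorem 2] is smoothness. A $C^1$ curve of $k$-dimensional subspaces is approximately contained in a piecewise continuous curve of larger subspaces whose derivative has smaller Frobenius norm. That theorem gives no rate and treats one parameter, while the applications have many.

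We study the best possible form of this statement under three assumptions: (i) the target and the prediction are Lipschitz, (ii) the containment error is at most $\varepsilon$ at every parameter, (iii) derivatives are measured in the Frobenius norm, as in [1]. Some continuity of the prediction is necessary, since otherwise a piecewise constant function has zero derivative and arbitrarily small error.

Our contributions are the following.

1. An upper bound on the attainable derivative of any Lipschitz target in terms of its local POD dimensions, and a lower bound in the same terms for $p\ge3$.
2. The worst-case smoothing factor for small $\varepsilon$, up to constants depending only on $p$. Halving the derivative of every target takes dimension of order $k^2/\varepsilon^2$ for one parameter and $k\exp(\Theta(k/\varepsilon^2))$ for two. For three or more it is impossible.
3. An eigenproblem on which embedding gains nothing. With exact containment, the ground state of the harmonic oscillator in $\mathbb R^p$, $p\ge3$, as a function of its centre, has the smallest maximal derivative among all its finite-dimensional enlargements.

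The closest mathematical work is Voiculescu's theory of the quasicentral modulus [3], [4]. It asks for finite-rank positive contractions that almost commute with $p$ given operators. For commuting self-adjoint operators with absolutely continuous joint spectrum, the Hilbert–Schmidt norm of the commutators can be made small exactly when $p\le2$. That problem is a convex relaxation of ours for families generated by a unitary group. We borrow from it the analogy with capacity and the averaging of projectors over scales. The new points here are arbitrary targets, predictions that are subspaces of prescribed dimension, sharp rates, and the exact value for the oscillator, which is false for the relaxation.

In band theory, the mean squared derivative of an enlarged subspace is minimised numerically in [5]. Smooth enlargements across band crossings are constructed in [6], without bounds on the best derivative. Topological obstructions to learning ground states appear in [7]. The targets in our examples have global orthonormal frames, so that obstruction is absent.

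## 2 Smoothing by subspace embedding

### 2.1 Definition of the smoothing problem

Let $H$ be $\mathbb R^n$ or a real separable Hilbert space, let $\mathrm{Gr}(k,H)$ be the set of its $k$-dimensional subspaces, and let $P_V$ be the orthogonal projector on $V$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The parameter set $\Omega$ is a cube $[0,T]^p$ or $\mathbb R^p$.

A map $V:\Omega\to\mathrm{Gr}(k,H)$ is Lipschitz if $P_V$ is Lipschitz in the Frobenius norm. For such a map put

$$|\nabla V|^2=\frac12\sum_{j=1}^p\|\partial_jP_V\|_F^2,\qquad \Lambda(V)=\operatorname*{ess\,sup}_{\Omega}|\nabla V|.$$

For a curve represented by an orthonormal frame with $V^\top\dot V=0$, we have $|\nabla V|=\|\dot V\|_F$, the quantity used in [1]. In general,

$$\|P_{V(x)}-P_{V(x')}\|_F\le\sqrt2\,\Lambda(V)|x-x'|.\tag{1}$$

The loss $L_1$ of [1] equals $\|(I-P_W)P_V\|_F^2$. We say that $W$ *$\varepsilon$-contains* $V$ if this loss is at most $\varepsilon^2$. For maps, this is required at every parameter. For $r\ge k$ the best attainable derivative is

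$$\Lambda_{r,\varepsilon}(V)=\inf\big\{\Lambda(W):\ W:\Omega\to\mathrm{Gr}(r',H)\text{ is Lipschitz},\ r'\le r,\ W\ \varepsilon\text{-contains }V\big\}.$$

The choice $W=V$ shows that $\Lambda_{r,\varepsilon}(V)\le\Lambda(V)$.

The *local POD dimension* $d_\varepsilon(\ell)$ is the least $d$ with the following property: for each axis-parallel cube $Q$ of side $\ell$, one subspace of dimension at most $d$ $\varepsilon$-contains all $V(x)$ with $x\in Q\cap\Omega$.

Throughout, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

### 2.2 Examples of targets

**General Lipschitz targets.** Split a cube of side $2^i\ell_0$ into $2^{ip}$ cubes of side $\ell_0$ and take the span of one value of $V$ from each cube that meets $\Omega$. By (1),

$$d_\varepsilon(2^i\ell_0)\le k\,2^{ip}\quad\text{whenever}\quad\sqrt{2p}\,\Lambda(V)\ell_0\le\varepsilon.\tag{2}$$

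**Eigenspaces of a moving well.** Consider $-\Delta_y+U(y-x)$ on $L^2(\mathbb R^p)$, with the position $x\in\mathbb R^p$ as parameter. Its eigenspaces have the form

$$V(x)=\operatorname{span}\{\psi_1(\cdot-x),\dots,\psi_k(\cdot-x)\},\tag{3}$$

where the $\psi_a\in H^1(\mathbb R^p)$ are orthonormal. The radius $\rho$ of such a family is defined by $\rho^2=k^{-1}\sum_a\int|y|^2\psi_a(y)^2\,dy$.

**Harmonic oscillator.** For $U(y)=|y|^2$ the eigenvalues are $2m+p$, $m\ge0$. The levels $m\le M$ span a subspace of dimension $k=\binom{M+p}{p}$, separated from the rest of the spectrum by a constant gap. The case $M=0$ is the ground state.

## 3 Theoretical results

We first relate smoothing to POD dimensions, then solve the worst-case problem, and finally treat eigenproblems.

### 3.1 Bounds for a given target

**Theorem 1.** *Let $V:\Omega\to\mathrm{Gr}(k,H)$ be Lipschitz and let $0<\varepsilon<1$.*

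1. *Let $\ell_i=2^i\ell_0$ for $0\le i\le m$, where $\ell_0>0$. If $r\ge2\cdot3^p\,d_\varepsilon(\ell_m)$, then*
$$\Lambda_{r,C\varepsilon}(V)^2\le C\left(\sum_{i=0}^m\frac{\ell_i^2}{d_\varepsilon(\ell_i)}\right)^{-1}.$$
2. *If $p\ge3$, then for all $r\ge k$ and $\ell>0$,*
$$d_{2\varepsilon}(\ell)\le r+C\left(\frac{\sqrt k\,\ell\,\Lambda_{r,\varepsilon}(V)}{\varepsilon}\right)^p.$$

*Proof.* Appendix A. ∎

Part 1 allows arbitrarily strong smoothing when $\sum_i4^i/d_\varepsilon(2^i)$ diverges for every $\varepsilon$. This is the volume growth test for recurrence of Brownian motion [8], with POD dimension in place of volume.

In part 2 the dimension $r$ enters only additively. If the POD dimension on $[0,T]^p$ grows like $T^p$, the derivative stays bounded away from zero until $r$ is comparable to that POD dimension.

### 3.2 Optimal smoothing factor

Define

$$\sigma_p(k,r,\varepsilon)=\sup_V\frac{\Lambda_{r,\varepsilon}(V)}{\Lambda(V)},$$

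where the supremum is over all $T$, all finite $n$ and all nonconstant Lipschitz maps $V:[0,T]^p\to\mathrm{Gr}(k,\mathbb R^n)$. Put

$$G_1(t)=t,\qquad G_2(t)=1+\log t,\qquad G_p(t)=1\quad(p\ge3).$$

**Theorem 2.** *For each $p$ there is $\varepsilon_0>0$ with the following property. Let $r\ge k\ge1$, $0<\varepsilon\le\varepsilon_0$ and $\tau=\varepsilon^2G_p(r/k)/k$. Then*

1. $\sigma_p(k,r,\varepsilon)\asymp\min\{1,\tau^{-1/2}\}$;
2. $\sigma_p(k,r,\varepsilon)\ge1-C\tau^{1/4}$.

*Proof.* Appendix B. ∎

For sufficiently small $\varepsilon$ the two parts give the following values.

| Parameters | Least $r$ with $\sigma_p(k,r,\varepsilon)\le1/2$ |
|---|---|
| $p=1$ | $\Theta(k^2/\varepsilon^2)$ |
| $p=2$ | $k\exp(\Theta(k/\varepsilon^2))$ |
| $p\ge3$ | none |

In particular, even for curves no fixed $r$ gives a uniform factor below $1$ as $\varepsilon\to0$. The strict inequality in [1, Theorem 2] therefore has no uniform quantitative version for Lipschitz predictions.

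### 3.3 Limits for parametric eigenproblems

The hard targets in Theorem 2 depend on $r$ and $\varepsilon$. The next result shows the threshold on fixed eigenproblems.

**Theorem 3.** *Let $V$ be a family (3) on $\Omega=\mathbb R^p$.*

1. *If $p\le2$ and $\varepsilon>0$, then $\Lambda_{r,\varepsilon}(V)\to0$ as $r\to\infty$.*
2. *If $p\ge3$ and $\rho<\infty$, then for every $r\ge k$ and $\varepsilon\ge0$,*
$$\Lambda_{r,\varepsilon}(V)\ge\frac{p-2}{2\rho}\left(\sqrt{k/2}-\varepsilon\right).$$
3. *If $p\ge3$ and $V$ is the ground state of the harmonic oscillator, then for every $r\ge1$ and $\varepsilon\ge0$,*
$$\Lambda_{r,\varepsilon}(V)^2\ge(1-11\varepsilon)\Lambda(V)^2.$$
*In particular $\Lambda_{r,0}(V)=\Lambda(V)$. For the restriction to $[0,T]^p$ the inequality holds with $1-11\varepsilon-Cr/T$ in place of $1-11\varepsilon$.*
4. *If $p\ge3$ and $V$ is spanned by the oscillator levels $m\le M$ with $M\ge1$, then for all $r\ge Ck$ and $e^{-M}\le\varepsilon\le1/2$,*
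$$\Lambda_{r,\varepsilon}(V)\asymp k^{-1/(2p)}\Lambda(V).$$

*Proof.* Appendix C. ∎

The proofs of parts 2 and 3 bound the mean of $|\nabla W|^2$ over large cubes, so those conclusions are not caused by a few bad parameters. Part 4 shows that embedding can help when $p\ge3$, but the benefit saturates. A constant multiple of $k$ already gives the best order, and no larger dimension improves it.

Part 3 depends on the prediction being a subspace. Let $\Pi_m(x)$ be the projector on level $m$. The positive contraction $A=\Pi_0+\Pi_1/(p+2)$ fixes the ground state, and a direct computation gives $\frac12\sum_j\|\partial_jA\|_F^2=\frac{p+1}{p+2}\Lambda(V)^2$. Thus the convex relaxation has a strictly smaller value, and its dual bound [4, Proposition 4.1] cannot give part 3.

## 4 Conclusion

Under uniform containment, the worst-case smoothing obtained from subspace embedding is polynomial in the predicted dimension for one parameter and logarithmic for two. For three or more it vanishes as the tolerance tends to zero, and the ground state of the harmonic oscillator is an exact example.

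The threshold is specific to the Frobenius norm. In the operator norm, the construction of Appendix A with a single scale gives $\|\partial_jP_W\|\le C/\ell_0$ for every $p$. Our results also concern Lipschitz targets and do not address training, so they do not conflict with the experiments in [1]. They show that the gains observed there with many parameters cannot be explained by a general theorem that reduces the Frobenius derivative by a fixed factor. Such an explanation has to use further structure of the target, for example slow growth of its local POD dimensions.

## A Proof of Theorem 1

For an operator-valued function $X$ we write $\|\nabla X\|_F^2=\sum_j\|\partial_jX\|_F^2$.

### A.1 Part 1

We construct a slowly varying positive contraction that nearly fixes $V$, and then use it to rotate a constant subspace. Put

$$d_i=d_\varepsilon(\ell_i)\ge1,\qquad S=\sum_{i=0}^m\frac{\ell_i^2}{d_i},\qquad w_i=\frac{\ell_i^2}{Sd_i}.$$

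If $\dim H<2\cdot3^pd_m$, take $W=H$. Otherwise fix a subspace $F$ of dimension $2\cdot3^pd_m$.

**The contraction.** Let $\mathcal Q_i$ be the family of open cubes of side $\ell_i$ centred at the points of $\frac12\ell_i\mathbb Z^p$. Each cube meets $3^p$ cubes of its family, including itself. Choose smooth $\chi_Q\ge0$ supported in $Q$ with $\sum_{Q\in\mathcal Q_i}\chi_Q^2=1$ and $|\nabla\chi_Q|\le C/\ell_i$. For $Q\in\mathcal Q_i$ choose a projector $P_Q$ of rank at most $d_i$ whose range $\varepsilon$-contains $V$ on $Q\cap\Omega$. Set

$$A=\sum_{i=0}^mw_i\sum_{Q\in\mathcal Q_i}\chi_Q^2P_Q.$$

Since $\sum_iw_i=1$, we have $0\le A\le I$ and $\|(I-A)P_V\|_F\le\varepsilon$ on $\Omega$. For $Q\in\mathcal Q_i$ and any $Q'$ we have $0\le\operatorname{tr}(P_QP_{Q'})\le d_i$. Therefore

$$\|\nabla A\|_F^2\le C\sum_{i\le j}\frac{w_iw_jd_i}{\ell_i\ell_j}=\frac CS\sum_jw_j\sum_{i\le j}\frac{\ell_i}{\ell_j}\le\frac CS,\qquad\|A\|_F^2\le2\sum_{i\le j}w_iw_jd_i\le\frac{C\ell_m^2}{S}.\tag{4}$$

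**The rotation.** From now on all cubes belong to $\mathcal Q_m$. Enumerate them and choose successively linear maps $J_Q:H\to F$ with $J_Q^\top J_Q=P_Q$. We require the range of $J_Q$ to be orthogonal to the range of $P_{Q'}$ for every $Q'$ meeting $Q$, and to the range of $J_{Q'}$ for every earlier $Q'$ meeting $Q$. These are at most $(2\cdot3^p-1)d_m$ linear conditions on $F$, so the choice is possible. For intersecting cubes,

$$P_{Q'}J_Q=0,\qquad J_Q^\top J_{Q'}=\begin{cases}P_Q,&Q=Q',\\0,&Q\ne Q'.\end{cases}\tag{5}$$

Define

$$J=\sum_Q\chi_QJ_Q,\qquad B=\sum_Q\chi_QJ_QAP_Q,\qquad Z=B^\top-B,\qquad W=e^{\pi Z/2}F.$$

By (4), $\|\nabla B\|_F\le C(\|\nabla A\|_F+\|A\|_F/\ell_m)\le CS^{-1/2}$. The operator $Z$ is antisymmetric, so $e^{tZ}$ is orthogonal, and Duhamel's formula gives $\|\partial_je^{\pi Z/2}\|_F\le\frac\pi2\|\partial_jZ\|_F$. Hence $\Lambda(W)^2\le C/S$.

**Containment.** Fix $x\in\Omega$, put $P=P_{V(x)}$, and write $X\approx X'$ when $\|X-X'\|_F\le C\varepsilon$. For cubes containing $x$ we have $P_QP\approx P\approx AP$, and (5) gives $J_Q^\top P=J_Q^\top(I-P_Q)P\approx0$. Consequently $BP\approx JP$ and $B^\top P\approx0$. Also by (5), $BJ=0$ and

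$$B^\top JP=\sum_Q\chi_Q^2P_QAP_QP\approx P.$$

Thus $ZP\approx-JP$ and $ZJP\approx P$. The function $X(t)=JP\cos t+P\sin t$ therefore satisfies $\dot X-ZX\approx0$. Integrating the derivative of $e^{-tZ}X(t)$ over $[0,\pi/2]$ gives $e^{\pi Z/2}JP\approx P$. The range of the left side lies in $W(x)$, so $\|(I-P_{W(x)})P\|_F\le C\varepsilon$. ∎

### A.2 Part 2

We use dyadic chaining. Let $W$ be Lipschitz, have dimension at most $r$, and $\varepsilon$-contain $V$. Extend $W$ to $\mathbb R^p$ by composing with the nearest-point map onto $\Omega$, which preserves (1). Fix a cube of side $\ell$ and put

$$b=\sqrt{p/2}\,\ell\,\Lambda(W),\qquad\eta=\frac{\varepsilon}{8\sqrt k}.$$

Let $m\ge0$ be the least integer with $b2^{-m}\le\eta$.

Consider a dyadic subcube of generation $j$, $1\le j\le m$, with centre $z$, and let $z'$ be the centre of its parent. By (1), the operator $\Delta_z=P_{W(z)}-P_{W(z')}$ satisfies $\|\Delta_z\|_F\le b2^{-j}\le\eta2^{m-j}$. It therefore has at most $2^{5(m-j)/2}$ eigenvalues of modulus greater than $\eta2^{-(m-j)/4}$.

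Let $E$ be spanned by the corresponding eigenvectors of all $\Delta_z$, together with the value of $W$ at the centre of the whole cube. Since $p\ge3$,

$$\dim E\le r+\sum_{j=1}^m2^{jp}\,2^{5(m-j)/2}\le r+4(2b/\eta)^p.$$

For $x$ in the cube, telescope $P_{W(x)}$ along the centres of the dyadic cubes containing $x$. The last step, from generation $m$ to $x$, has norm at most $\eta$. Hence

$$\|(I-P_E)P_{W(x)}\|\le\eta+\eta\sum_{i\ge0}2^{-i/4}\le8\eta.$$

For $x\in\Omega$ this gives $\|(I-P_E)P_{V(x)}\|_F\le8\eta\sqrt k+\varepsilon=2\varepsilon$. Taking the infimum over $W$ proves the claim. ∎

## B Proof of Theorem 2

### B.1 Upper bound

We always have $\sigma_p\le1$. If $r<2\cdot3^pk$, then $\tau\le C$ and there is nothing more to prove.

Otherwise, rescale the parameters so that $\Lambda(V)=1$, and let $m\ge0$ be the largest integer with $2\cdot3^pk\,2^{mp}\le r$. Apply part 1 of Theorem 1 with tolerance $\varepsilon/C$ and $\ell_0=c\varepsilon$. By (2), its sum is at least

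$$\frac{c\varepsilon^2}{k}\sum_{i=0}^m2^{i(2-p)}\ge\frac{c\varepsilon^2}{k}G_p(r/k)=c\tau.$$

Thus $\sigma_p\le C\tau^{-1/2}$.

### B.2 Lower bound

**The target.** Fix $\varphi\in C_c^\infty(\mathbb R^p)$ with $\|\varphi\|_2=1$, and put $\gamma=\|\nabla\varphi\|_2^2$. Let $0<\delta\le1$, $R\ge1$, $\Omega=[0,4R]^p$ and $H=(\mathbb R\oplus L^2(\mathbb R^p))^k$. We reduce to finite dimension at the end.

Let $v(x):\mathbb R^k\to H$ be the isometry whose $a$-th column is

$$\big(\sqrt{1-\delta^2},\ \delta\varphi(\cdot-x)\big)$$

placed in the $a$-th summand, and let $V(x)$ be its range. Then $v^\top\partial_jv=0$, and

$$|\nabla V|^2=\|\nabla v\|_F^2=k\delta^2\gamma,\qquad\|\Delta v\|_F\le C\sqrt k\,\delta.$$

Let $W$ be Lipschitz, have dimension at most $r$, and $2\varepsilon$-contain $V$. Write $P=P_W$ and $\Lambda(W)=\sigma\Lambda(V)$. Let $\operatorname{avg}$ denote the mean over $\Omega'=[R,3R]^p$.

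**A slow prediction nearly contains the derivatives of the target.** The residual $q=(I-P)v$ satisfies $\|q\|_F\le2\varepsilon$ and $\partial_jq=(I-P)\partial_jv-(\partial_jP)v$. Taking the Frobenius inner product with $\partial_jv$ and summing over $j$ gives

$$\sum_j\langle(\partial_jP)v,\partial_jv\rangle=\|\nabla v\|_F^2-\|P\nabla v\|_F^2+\langle q,\Delta v\rangle-\sum_j\partial_j\langle q,\partial_jv\rangle.$$

The left side equals $\frac12\sum_j\operatorname{tr}(\partial_jP\,\partial_jP_V)$, which is at most $\sigma k\delta^2\gamma$. The means of the last two terms have modulus at most $C\varepsilon\sqrt k\,\delta$; for the last term this follows from the divergence theorem. Therefore

$$\sigma\ge1-\frac{\operatorname{avg}\|P\nabla v\|_F^2}{k\delta^2\gamma}-\frac{C\varepsilon}{\sqrt k\,\delta}.\tag{6}$$

**A capacity bound.** Put $f_y(x)=\delta^{-1}\|P(x)\nabla v(y)\|_F$. Young's inequality gives

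$$\int\langle u,\partial_j\varphi(\cdot-y)\rangle^2\,dy\le\|\partial_j\varphi\|_1^2\|u\|_2^2.$$

Applying this to the rows of a Hilbert–Schmidt operator $X$ yields $\delta^{-2}\int\|X\nabla v(y)\|_F^2\,dy\le C\|X\|_F^2$. We use it with $X=P(x)$ and $X=\partial_jP(x)$. We also have $\|\partial_jv\|\le C\delta$. Hence, for almost every $x$,

$$\int f_y(x)^2\,dy\le Cr,\qquad\int|\nabla_xf_y(x)|^2\,dy\le C\Lambda(W)^2,\qquad|\nabla_xf_y(x)|\le C\Lambda(W).\tag{7}$$

Let $g(R)=\int_{1/2}^Rt^{1-p}\,dt$, so that $g(R)\ge1/2$. Every Lipschitz function $f$ on the ball $B=B(y,R)$ satisfies

$$f(y)^2\le C\left(\|\nabla f\|_\infty^2+R^{-p}\int_Bf^2+g(R)\int_B|\nabla f|^2\right).\tag{8}$$

To see this, let $\bar f(t)$ be the mean of $f$ over the sphere of radius $t$ about $y$. Then $|f(y)-\bar f(1/2)|\le\|\nabla f\|_\infty$. For $t\in[1/2,R]$, the Cauchy–Schwarz inequality gives $|\bar f(1/2)-\bar f(t)|^2\le Cg(R)\int_B|\nabla f|^2$. Finally, some $t\in[R/2,R]$ satisfies $\bar f(t)^2\le CR^{-p}\int_Bf^2$.

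Apply (8) to $f_y$, average over $y\in\Omega'$, and use Fubini's theorem and (7). We obtain

$$\delta^{-2}\operatorname{avg}\|P\nabla v\|_F^2=\operatorname{avg}f_y(y)^2\le C\left(\frac r{R^p}+g(R)\,\sigma^2k\delta^2\right).$$

Substitution in (6) gives

$$\sigma+C\sigma^2\delta^2g(R)\ge1-C\left(\frac r{kR^p}+\frac\varepsilon{\sqrt k\,\delta}\right).\tag{9}$$

**Reduction to finite dimension.** Project $V$ onto the first $n$ vectors of an orthonormal basis of $H$, and call the result $V_n$. Since $\Omega$ is compact, $P_{V_n}\to P_V$ in $C^1$. For large $n$, any map that $\varepsilon$-contains $V_n$ also $2\varepsilon$-contains $V$. Thus

$$\Lambda_{r,2\varepsilon}(V)\le\sigma_p\lim_n\Lambda(V_n)=\sigma_p\Lambda(V).$$

The left side of (9) is continuous and increasing in $\sigma$, so (9) holds with $\sigma=\sigma_p$.

**Choice of parameters.** For $\varepsilon/\sqrt k\le\eta\le1$, take $R^p=r/(k\eta)$ and $\delta=\varepsilon/(\eta\sqrt k)$. Then $g(R)\le CG_p(r/k)/\eta$, and (9) becomes

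$$\sigma_p+C_1\sigma_p^2\,\tau\eta^{-3}\ge1-C_1\eta$$

for a constant $C_1\ge1$ depending only on $p$.

Taking $\eta=\varepsilon_0=1/(2C_1)$ gives $\sigma_p+C\sigma_p^2\tau\ge1/2$. Hence $\sigma_p\ge c\min\{1,\tau^{-1/2}\}$, which completes part 1.

If $\tau\le1$, we may take $\eta=\tau^{1/4}$, because $\varepsilon/\sqrt k\le\tau^{1/2}$. Together with $\sigma_p\le1$ this proves part 2. For $\tau>1$, part 2 is trivial. ∎

## C Proof of Theorem 3

In this appendix $\operatorname{avg}$ denotes the mean over $[0,T]^p$. The lower bounds rest on one inequality. It is an operator form of the classical proof of Hardy's inequality by completing a square, and is related to the variational formula for quantum Fisher information [9].

**Lemma 1.** *Let $W$ be Lipschitz of dimension at most $r$, and let $P=P_W$. Let $Y(x)$ be a strongly continuous family of symmetric operators with $\|Y\|\le b$ and with a bounded, strongly continuous derivative $\partial_jY$. Then*

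$$\operatorname{avg}\tfrac12\|\partial_jP\|_F^2\ge\operatorname{avg}\Big(\|PYP\|_F^2-\operatorname{tr}\big(P(\partial_jY+Y^2)\big)\Big)-\frac{2br}{T}.$$

*Proof.* Differentiating $P^2=P$ shows that $\partial_jP=\beta+\beta^\top$ with $\beta=(I-P)(\partial_jP)P$. In particular $\|\beta\|_F^2=\frac12\|\partial_jP\|_F^2$. Hence

$$\operatorname{tr}((\partial_jP)Y)=2\langle\beta,(I-P)YP\rangle\le\tfrac12\|\partial_jP\|_F^2+\operatorname{tr}(PY^2)-\|PYP\|_F^2.$$

The left side equals $\partial_j\operatorname{tr}(PY)-\operatorname{tr}(P\partial_jY)$. Average over the cube and use $|\operatorname{tr}(PY)|\le br$. ∎

### C.1 Parts 1 and 2

For $p\le2$, the bound (2) shows that the sum in part 1 of Theorem 1 diverges as $m\to\infty$, for every positive tolerance. This proves part 1.

Part 2 combines the ideas of Hardy's inequality and of the density inequality in [10]. Let $Y_j(x)$ be multiplication by $b_j(y-x)$, where

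$$b(y)=\frac{p-2}{2}\,\frac{y}{|y|^2+\rho^2}.$$

Then $-\sum_j(\partial_jY_j+Y_j^2)$ is multiplication by $(\operatorname{div}b-|b|^2)(y-x)$, and

$$\operatorname{div}b-|b|^2\ge\frac{(p-2)^2}{4(|y|^2+\rho^2)}.$$

Let $\omega$ be multiplication by $\frac{p-2}2(|y-x|^2+\rho^2)^{-1/2}$. Jensen's inequality gives $\|\omega P_V\|_F^2\ge(p-2)^2k/(8\rho^2)$. If $W$ $\varepsilon$-contains $V$, then

$$\|\omega P\|_F\ge\|\omega PP_V\|_F\ge\|\omega P_V\|_F-\varepsilon\|\omega\|\ge\frac{p-2}{2\rho}\left(\sqrt{k/2}-\varepsilon\right).$$

Summing Lemma 1 over $j$ gives $\Lambda(W)^2\ge\operatorname{avg}\|\omega P\|_F^2-Cr/(\rho T)$. Let $T\to\infty$. ∎

### C.2 Part 3

Introduce the ladder operators and the number operator

$$a_j=\frac{y_j+\partial_{y_j}}{\sqrt2},\qquad a_j^\top=\frac{y_j-\partial_{y_j}}{\sqrt2},\qquad N=\sum_ja_j^\top a_j,\qquad D_j=a_j^\top-a_j.$$

Let $\Pi_m$ be the projector on $\ker(N-m)$, and let $g$ be the normalised ground state. After rescaling $x$ by $\sqrt2$, which does not change ratios of derivatives, $V(x)$ is spanned by $e^{x\cdot D}g$ and $\Lambda(V)^2=p$.

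**The test operators.** First let $p=3$. Define

$$\theta_0=1,\qquad\theta_m=\frac1{2(m+2)}\quad(m\ge1),\qquad Y_j=\theta(N)a_j+a_j^\top\theta(N),$$

where $\theta(N)=\sum_m\theta_m\Pi_m$. Since $\theta_m\sqrt{m+1}\le1$, we have $\|Y_j\|\le2$. Using $a_j\theta(N)=\theta(N+1)a_j$ on finite sums of Hermite functions, we find

$$[Y_j,D_j]=2\theta(N)a_ja_j^\top-2a_j^\top\theta(N)a_j+\Big(\big(\theta(N+1)-\theta(N)\big)a_j^2+\text{transpose}\Big),$$

$$Y_j^2=\theta(N)^2a_ja_j^\top+a_j^\top\theta(N)^2a_j+\Big(\theta(N)\theta(N+1)a_j^2+\text{transpose}\Big).$$

The commutator is bounded because $m\theta_m$ is bounded. Lemma 1 therefore applies to $Y_j(x)=e^{x\cdot D}Y_je^{-x\cdot D}$, whose derivative in $x_j$ is $e^{x\cdot D}[D_j,Y_j]e^{-x\cdot D}$.

Put $K=\sum_ja_j^2$. Since $\sum_ja_ja_j^\top=N+3$,

$$\mathcal R:=\sum_j\big([Y_j,D_j]-Y_j^2\big)=\sum_{m\ge0}\alpha_m\Pi_m-\sum_{m\ge0}\mu_m(\Pi_mK+K^\top\Pi_m),$$

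where

$$\alpha_m=(m+3)(2\theta_m-\theta_m^2)-m(2\theta_{m-1}+\theta_{m-1}^2),\qquad\mu_m=\theta_m-\theta_{m+1}+\theta_m\theta_{m+1}.$$

Substitution gives $\alpha_0=3$, $\alpha_1+2=2/9$, $\mu_0=1$, and

$$\mu_m=\frac3{4(m+2)(m+3)}\quad(m\ge1),$$

$$\alpha_m=\frac3{4(m+1)}+\frac3{4(m+2)}+\frac14\left(\frac1{(m+1)^2}-\frac1{(m+2)^2}\right)\quad(m\ge2).$$

**Positivity away from the ground state.** Let $s_m=\|K^\top\Pi_m\|$, with $s_{-1}=s_{-2}=0$. The identity $KK^\top-K^\top K=4N+6$ gives $s_m^2\le s_{m-2}^2+4m+6$. Thus $s_0^2\le6$, $s_1^2\le10$, and by induction $s_m^2\le(m+2)(m+3)$. It follows that

$$\mu_1^2s_1^2\le\frac5{128}<\frac29\cdot\frac3{16},\qquad\mu_m^2s_m^2\le\frac3{4(m+2)}\cdot\frac3{4(m+3)}\quad(m\ge2).$$

For a vector $u$ with components $u_m=\Pi_mu$, we therefore have

$$2\mu_1|\langle u_1,Ku_3\rangle|\le\frac29|u_1|^2+\frac3{16}|u_3|^2,$$

$$2\mu_m|\langle u_m,Ku_{m+2}\rangle|\le\frac{3|u_m|^2}{4(m+2)}+\frac{3|u_{m+2}|^2}{4(m+3)}\quad(m\ge2).$$

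In the sum of these inequalities, the coefficient of $|u_1|^2$ is $\alpha_1+2$, and the coefficient of $|u_m|^2$ is at most $\alpha_m$ for $m\ge2$. So $\mathcal R+2\Pi_1$ is nonnegative on $g^\perp$. With $h=K^\top g$, which satisfies $h\perp g$ and $|h|\le\sqrt6$, we conclude that

$$\mathcal R+2\Pi_1\ge3gg^\top-gh^\top-hg^\top.\tag{10}$$

**Use of containment.** We may assume $\varepsilon\le1/11$. Fix $x$, and let $P=e^{-x\cdot D}P_{W(x)}e^{x\cdot D}$. The residual $q=(I-P)g$ has norm at most $\varepsilon$. By (10),

$$\operatorname{tr}\big(P(\mathcal R+2\Pi_1)\big)\ge3|Pg|^2-2\langle Pg,h\rangle\ge3-3\varepsilon^2-2\sqrt6\,\varepsilon.\tag{11}$$

Every symmetric operator $X$ satisfies $\|X\|_F^2\ge2|Xg|^2-\langle g,Xg\rangle^2$, as one sees in an orthonormal basis starting with $g$. Take $X=PY_jP$. The vector $Y_jg=a_j^\top g$ has norm one and is orthogonal to $g$, and $\|Y_j\|\le2$. Hence

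$$|Xg|^2=|Pa_j^\top g-PY_jq|^2\ge|Pa_j^\top g|^2-4\varepsilon,\qquad|\langle g,Xg\rangle|\le3\varepsilon.$$

The three vectors $a_j^\top g$ form an orthonormal basis of level one, so

$$\sum_j\|PY_jP\|_F^2\ge2\operatorname{tr}(P\Pi_1)-24\varepsilon-27\varepsilon^2.\tag{12}$$

Adding (11) and (12) gives

$$\operatorname{tr}(P\mathcal R)+\sum_j\|PY_jP\|_F^2\ge3-29\varepsilon-30\varepsilon^2\ge3(1-11\varepsilon).$$

Lemma 1, summed over $j$, now yields

$$\operatorname{avg}\tfrac12\sum_{j=1}^3\|\partial_jP_W\|_F^2\ge3(1-11\varepsilon)-\frac{12r}T.\tag{13}$$

**More parameters.** Let $p>3$ and choose a set $\mathcal I$ of three coordinates. Let $H_{\mathcal I}$ be the closed span of the Hermite functions whose indices outside $\mathcal I$ vanish. For $j\in\mathcal I$, the operator $D_j$ preserves $H_{\mathcal I}$ and its orthogonal complement. Define $Y_j$, $\mathcal R$ and $\Pi_1$ as above on $H_{\mathcal I}$ and as zero on the complement. The same argument gives (13) with the sum over $j\in\mathcal I$. Averaging over $\mathcal I$ gives

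$$\operatorname{avg}|\nabla W|^2\ge p\left(1-11\varepsilon-\frac{4r}T\right).$$

This proves the statement on cubes, and letting $T\to\infty$ proves it on $\mathbb R^p$. ∎

### C.3 Part 4

Keep the rescaled parameter, and let $\Pi_{\le M}=\sum_{m\le M}\Pi_m$. Then $k\asymp M^p$ and

$$\Lambda(V)^2=\sum_j\|a_j^\top\Pi_M\|_F^2=(M+p)\binom{M+p-1}{p-1}=pk.$$

On level $m$ the mean of $|y|^2$ is $m+p/2$, so $\rho^2\le M+p/2$. Since $k\ge4$ and $\varepsilon\le1/2$, part 2 gives $\Lambda_{r,\varepsilon}(V)\ge c\sqrt{k/M}$.

For the upper bound we estimate the POD dimension on a cube of side $\sqrt M$. By translation invariance we may centre it at the origin, so that $|x|^2\le pM/4$. The operator $x\cdot D$ raises the level by at most one, and $\|(x\cdot D)\Pi_{\le m}\|\le2|x|\sqrt{m+1}$. For $n\ge2e^4pM$ this gives

$$\frac{\|(x\cdot D)^n\Pi_{\le M}\|}{n!}\le\frac{(2|x|)^n(M+n)^{n/2}}{n!}\le\left(\frac{2e^2pM}n\right)^{n/2}\le e^{-n}.$$

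Let $\kappa\ge2e^4p$ be an integer, and let $E$ be spanned by the levels up to $(\kappa+1)M$. The terms with $n\le\kappa M$ in the series for $e^{x\cdot D}\Pi_{\le M}$ have range in $E$. Since $k\le(M+1)^p\le e^{pM}$,

$$\|(I-P_E)P_{V(x)}\|_F\le\sqrt k\,e^{-\kappa M}\le e^{-(\kappa-p/2)M}.$$

Choose $\kappa$, depending only on $p$, so that the last quantity is at most $e^{-M}/C$, with $C$ the constant in part 1 of Theorem 1. Then $\dim E\le C'k$ for a constant $C'$ depending only on $p$. Applying that part with the single scale $\ell_0=\sqrt M$ gives $\Lambda_{r,\varepsilon}(V)^2\le Ck/M$ for all $r\ge2\cdot3^pC'k$ and $\varepsilon\ge e^{-M}$.

The two bounds show that $\Lambda_{r,\varepsilon}(V)/\Lambda(V)\asymp M^{-1/2}\asymp k^{-1/(2p)}$. ∎
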